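# A short derivation of the boundary corrections to estimation errors in one-qubit state tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugiyama, Turner, and Murao obtained formulas for the expected squared Hilbert-Schmidt distance and infidelity in one-qubit tomography, treating the data as Gaussian and the boundary of the Bloch ball as flat. We prove their formulas, for mixed and pure states, by completing one square and recognizing one exact derivative. We correct one factor and make explicit a convention contained in the infidelity formula. We also replace their appeal to the general theory of constrained estimation by an elementary inequality that holds for every data set. It gives convergence of the expected losses, uniformly up to the boundary in the Hilbert-Schmidt case.

## I. Introduction

State tomography reconstructs a density matrix from measurements on $N$ copies of a quantum system. Its precision is commonly described by an expected loss, such as the mean infidelity between the true state and a maximum likelihood estimate. For a mixed state and large $N$, this quantity approaches the Cramér-Rao bound. For a nearly pure state the approach can be slow, because statistical fluctuations keep carrying the estimate to the boundary of the state space.

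Řeháček, Englert, and Kaszlikowski approximated the probability of this event by an error function for the tetrahedron measurement [1]. Sugiyama, Turner, and Murao then found the expected losses for a general informationally complete qubit measurement, under a Gaussian approximation of the data and a linear approximation of the boundary [2]. Their formulas identify a number of trials $N^*$ beyond which the boundary terms decay exponentially. Their argument uses a tangent cone limit theorem [3,4] to connect the approximation to the actual estimator, Lagrange multipliers to solve the approximate problem, and Gaussian integrals over half-spaces, which are not written out.

These steps have close relatives elsewhere. Gaussian moments over a half-space were computed by Tallis [5], and the risk of inequality-constrained least squares is a classical topic in econometrics [6,7]. Scholten and Blume-Kohout developed the tangent cone picture for tomography in any dimension [8]. The coordinates used below are those of ordinary Gaussian regression. That an inverse-covariance projection changes only one of them is also known; see, in particular, the recent work of Freyberger and Kappenberg [9].

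Starting from these coordinates, we simplify the argument in two ways. First, we subtract the Cramér-Rao value before integrating. The transverse variables then drop out and the remainder is an exact derivative, so no truncated moment formulas, matrix square roots, or block inverses are needed. Second, we compare the actual likelihood at just two points. This is a finite-data form of the familiar quadratic approximation argument [3], and it removes the need for tangent cones and their limit theory.

Section II fixes the notation. Section III proves the formulas of Ref. [2], which are Eqs. (13), (14), (17), and (18) below. Section IV proves that they describe the actual estimator for large $N$, and Sec. V summarizes. Equation numbers quoted from Ref. [2] refer to its arXiv version.

## II. One-qubit tomography and expected losses

We write a qubit state as $\frac12(\mathbb 1+\mathbf s\cdot\boldsymbol\sigma)$, with $\mathbf s$ in the closed unit ball $B\subset\mathbb R^3$. The measurement has finitely many nonzero elements $\Pi_x=v_x\mathbb 1+\mathbf w_x\cdot\boldsymbol\sigma$. Normalization gives $\sum_x\mathbf w_x=0$, and informational completeness means that the $\mathbf w_x$ span $\mathbb R^3$. The outcome probabilities and the Fisher matrix at the true state are

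$$
p_x=v_x+\mathbf w_x\cdot\mathbf s,\qquad F=\sum_x\frac{\mathbf w_x\mathbf w_x^T}{p_x}. \tag{1}
$$

As in Ref. [2], we take $\mathbf s\ne0$, so that it has a direction, and assume that $F$ is finite. The latter means that every $p_x>0$, which is automatic for mixed states. Then $F$ is positive definite, and we put $\|\mathbf z\|_F^2=\mathbf z\cdot F\mathbf z$.

Let $f_x$ be the relative frequencies in $N$ independent trials. A maximum likelihood estimate $\mathbf s^{\rm ml}$ is any maximizer of $\sum_xf_x\ln(v_x+\mathbf w_x\cdot\mathbf s')$ over $\mathbf s'\in B$. With $r=\|\mathbf s\|$, the two loss functions are

$$
\Delta^{\rm HS}(\mathbf s,\mathbf s')=\tfrac14\|\mathbf s'-\mathbf s\|^2, \tag{2}
$$

$$
\Delta^{\rm IF}(\mathbf s,\mathbf s')=\tfrac12\Bigl(1-\mathbf s\cdot\mathbf s'-\sqrt{1-r^2}\sqrt{1-\|\mathbf s'\|^2}\Bigr). \tag{3}
$$

Their second-order expansions in $\mathbf z=\mathbf s'-\mathbf s$ are

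$$
q^{\rm HS}(\mathbf z)=\frac14\|\mathbf z\|^2,\qquad
q^{\rm IF}(\mathbf z)=\frac14\Bigl(\|\mathbf z\|^2+\frac{(\mathbf s\cdot\mathbf z)^2}{1-r^2}\Bigr), \tag{4}
$$

where the second requires $r<1$. For any positive semidefinite form $q(\mathbf z)=\mathbf z\cdot H\mathbf z$, the Cramér-Rao value is $C_q=\operatorname{tr}[HF^{-1}]/N$.

## III. Theoretical analysis

### A. The Gaussian and linear boundary approximations

We use the abbreviations

$$
\mathbf e=\frac{\mathbf s}{r},\quad \delta=1-r,\quad V=\mathbf e\cdot F^{-1}\mathbf e,\quad
\kappa=\frac{\mathbf e\cdot F^{-2}\mathbf e}{V},\quad N^*=\frac{2V}{\delta^2}, \tag{5}
$$

with $N^*=\infty$ for a pure state.

The first approximation of Ref. [2] takes the linear estimate to be $\mathbf s+\mathbf X$, where $\mathbf X$ is a centered Gaussian vector with covariance $F^{-1}/N$. Thus $\mathbb E\,q(\mathbf X)=C_q$. The second replaces $B$ by the half-space $\mathbf e\cdot\mathbf s'\le1$. The approximate maximum likelihood estimate is then defined as $\mathbf s+\mathcal P(\mathbf X)$, where

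$$
\mathcal P(\mathbf X)=\operatorname*{argmin}_{\mathbf z:\ \mathbf e\cdot\mathbf z\le\delta}\|\mathbf X-\mathbf z\|_F . \tag{6}
$$

Within this model, everything in the present section is exact for every $N$.

### B. Reduction to one variable

Put $\mathbf u=F^{-1}\mathbf e/V$. Since $\mathbf e\cdot\mathbf u=1$, every vector is uniquely of the form $\mathbf y+t\mathbf u$ with $\mathbf y\perp\mathbf e$, and $t$ is its inner product with $\mathbf e$. Since $F\mathbf u=\mathbf e/V$,

$$
\|\mathbf y+t\mathbf u\|_F^2=\|\mathbf y\|_F^2+t^2/V. \tag{7}
$$

Write $\mathbf X=\mathbf Y+T\mathbf u$ in this way. The density of $\mathbf X$ is proportional to $\exp(-N\|\mathbf X\|_F^2/2)$, so by Eq. (7), $\mathbf Y$ and $T$ are independent centered Gaussians and $T$ has variance $\tau^2=V/N$. The same identity solves Eq. (6), whose constraint is just $t\le\delta$:

$$
\mathcal P(\mathbf X)=\mathbf Y+\min(T,\delta)\,\mathbf u=\mathbf X-(\mathbf e\cdot\mathbf X-\delta)_+\mathbf u. \tag{8}
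$$

Here $a_+=\max(a,0)$.

Because $\mathbf Y$ is centered, $\mathbb E\,q(\mathbf Y+t\mathbf u)=\mathbb E\,q(\mathbf Y)+t^2q(\mathbf u)$ for each fixed $t$. Averaging over $t=T$ must give $C_q$. Hence

$$
\mathbb E\,q(\mathbf Y+t\mathbf u)=C_q+(t^2-\tau^2)\,q(\mathbf u). \tag{9}
$$

Let $\varphi(t)=e^{-t^2/2\tau^2}/\sqrt{2\pi\tau^2}$ be the density of $T$. As $\delta^2/2\tau^2=N/N^*$, the probability of reaching the boundary is

$$
\beta=\int_\delta^\infty\varphi(t)\,dt=\frac12\operatorname{erfc}\sqrt{N/N^*}, \tag{10}
$$

where $\operatorname{erfc}a=\frac2{\sqrt\pi}\int_a^\infty e^{-t^2}dt$. Now $(t^2-\tau^2)\varphi(t)$ is the derivative of $-\tau^2t\varphi(t)$. Integrating Eq. (9) against $\varphi$ over $t<\delta$ therefore gives the contribution of the interior,

$$
\mathbb E\bigl[q(\mathcal P(\mathbf X))\,1_{T<\delta}\bigr]=(1-\beta)C_q-\tau^2\delta\,\varphi(\delta)\,q(\mathbf u). \tag{11}
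$$

Setting $t=\delta$ in Eq. (9) gives the contribution of the boundary,

$$
\mathbb E\bigl[q(\mathcal P(\mathbf X))\,1_{T\ge\delta}\bigr]=\beta\bigl[C_q+(\delta^2-\tau^2)\,q(\mathbf u)\bigr]. \tag{12}
$$

### C. Expected squared Hilbert-Schmidt distance

For $q=q^{\rm HS}$ we have $C_q=\operatorname{tr}[F^{-1}]/4N$ and $q(\mathbf u)=\kappa/4V$. The approximate expected loss is the sum of Eqs. (11) and (12):

$$
\boxed{\begin{aligned}
R_N^{\rm HS}={}&\frac1{4N}\Bigl(\operatorname{tr}[F^{-1}]-\frac\kappa2\operatorname{erfc}\sqrt{N/N^*}\Bigr)\\
&-\frac{\kappa\,\delta}{4\sqrt{2\pi VN}}\,e^{-N/N^*}+\frac{\kappa\,\delta^2}{8V}\operatorname{erfc}\sqrt{N/N^*}.
\end{aligned}} \tag{13}
$$

This is Eq. (25) of Ref. [2] with one correction. The factor printed there as $1-\|\mathbf s\|^2$ in the last term should be $\delta^2=(1-\|\mathbf s\|)^2$.

For a pure state $\delta=0$, and we obtain their Eq. (30),

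$$
\boxed{R_N^{\rm HS}=\frac1{4N}\Bigl(\operatorname{tr}[F^{-1}]-\frac\kappa2\Bigr).} \tag{14}
$$

It lies below the Cramér-Rao value by a fraction independent of $N$.

### D. Expected infidelity

Let $r<1$. The half-space contains points outside $B$, where Eq. (3) is undefined, so the loss in the approximate model has to be specified. In the interior we use $q^{\rm IF}$. Points of the boundary plane stand for pure states, for which Eq. (3) reads $\frac12(1-\mathbf s\cdot\mathbf s')$. On that plane this equals $\delta/2$. We therefore set

$$
R_N^{\rm IF}=\mathbb E\bigl[q^{\rm IF}(\mathcal P(\mathbf X))\,1_{T<\delta}\bigr]+\beta\,\frac\delta2 . \tag{15}
$$

With $\lambda=\mathbf s\cdot F^{-1}\mathbf s/(1-r^2)$, the form $q=q^{\rm IF}$ has $C_q=(\operatorname{tr}[F^{-1}]+\lambda)/4N$ and $q(\mathbf u)=(\kappa+\lambda)/4V$.

Reference [2] expresses the answer through $Q=I-\mathbf e\mathbf e^T$ and the Moore-Penrose inverse $(QFQ)^-$. This matrix is $N$ times the covariance of $\mathbf Y$, because the density of $\mathbf Y$ on the plane $\mathbf e^\perp$ is proportional to $\exp(-N\mathbf y\cdot QFQ\,\mathbf y/2)$. Thus Eq. (9), with $q=\|\cdot\|^2$ and $t=0$, says that

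$$
\kappa=\operatorname{tr}[F^{-1}]-\operatorname{tr}[(QFQ)^-]. \tag{16}
$$

Substituting Eq. (11) into Eq. (15) now yields

$$
\boxed{\begin{aligned}
R_N^{\rm IF}={}&\frac{\operatorname{tr}[F^{-1}]+\lambda}{4N}\Bigl(1-\frac12\operatorname{erfc}\sqrt{N/N^*}\Bigr)\\
&-\frac{\delta\,\bigl(\operatorname{tr}[F^{-1}]-\operatorname{tr}[(QFQ)^-]+\lambda\bigr)}{4\sqrt{2\pi VN}}\,e^{-N/N^*}
+\frac\delta4\operatorname{erfc}\sqrt{N/N^*}.
\end{aligned}} \tag{17}
$$

This is exactly Eq. (31) of Ref. [2]. The text there mentions only the Taylor expansion, but the printed formula contains the boundary value used in Eq. (15). If $q^{\rm IF}$ is used on the boundary as well, the last term of Eq. (17) is replaced by Eq. (12).

For $r=1$, the infidelity is the linear function $-\frac12\mathbf e\cdot(\mathbf s'-\mathbf s)$. By Eq. (8), its value at the approximate estimate is $-\frac12\min(T,0)$. Since $-t\varphi=\tau^2\varphi'$,

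$$
\boxed{R_N^{\rm IF}=\frac12\tau^2\varphi(0)=\frac12\sqrt{\frac V{2\pi N}}.} \tag{18}
$$

This is their Eq. (33), and completes the proof of the four formulas.

### E. The scale $N^*$

Equations (8) and (9) also give

$$
C_q-\mathbb E\,q(\mathcal P(\mathbf X))=q(\mathbf u)\int_\delta^\infty(t^2-\delta^2)\,\varphi(t)\,dt .
$$

Substitute $a=\sqrt{t^2-\delta^2}$, so that $\varphi(t)=e^{-N/N^*}\varphi(a)$ and $dt/da\le1$. The integral is then at most $\frac12\tau^2e^{-N/N^*}$, and likewise $\beta\le\frac12e^{-N/N^*}$. Since $\tau^2q(\mathbf u)\le C_q$ by Eq. (9) at $t=0$,

$$
\bigl(1-\tfrac12e^{-N/N^*}\bigr)C_q\le\mathbb E\,q(\mathcal P(\mathbf X))\le C_q . \tag{19}
$$

For a fixed mixed state, these bounds show that Eqs. (13) and (17) differ from their Cramér-Rao values by terms that decay exponentially on the scale $N^*$.

For example, three equally weighted Pauli measurements have $F^{-1}=3\operatorname{diag}(1-s_j^2)$, so $N^*=6(1-r^2\sum_je_j^4)/\delta^2$. As $r\to1$, this grows like $\delta^{-1}$ along a measurement axis and like $\delta^{-2}$ in any other direction, as found in Ref. [2].

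## IV. Asymptotic analysis

We return to multinomial data and the true Bloch ball. Let $K\subset B\setminus\{0\}$ be a compact set on which all the $p_x$ are positive. It may contain pure states. We prove that, as $N\to\infty$,

$$
\begin{aligned}
\mathbb E\,\Delta^{\rm HS}(\mathbf s,\mathbf s^{\rm ml})\big/R_N^{\rm HS}&\to1&&\text{uniformly on }K,\\
\mathbb E\,\Delta^{\rm IF}(\mathbf s,\mathbf s^{\rm ml})\big/R_N^{\rm IF}&\to1&&\text{for each }\mathbf s\in K .
\end{aligned} \tag{20}
$$

Taking $K$ to be a single point gives the convergence asserted in Ref. [2].

We use three textbook facts [10,11].

1. The relative entropy $D(f\|g)=\sum_xf_x\ln(f_x/g_x)$ satisfies Pinsker's inequality, $D(f\|g)\ge\frac12\|f-g\|_1^2$.
2. A sum of $N$ independent, identically distributed, centered vectors, divided by $\sqrt N$, converges in distribution to the centered Gaussian with the limiting covariance. The summands' law may depend on $N$, provided they are uniformly bounded and their covariance converges.
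3. Convergence in distribution, together with bounded fourth moments, implies convergence of first and second moments.

Unless otherwise stated, constants in $O(\cdot)$ depend only on $K$ and the measurement. Note that $1/p_x$, $F$, $F^{-1}$, and $\mathbf u$ are bounded on $K$.

### A. A bound for every data set

Put

$$
\varepsilon=\|f-p\|_1,\qquad
\hat{\mathbf X}=F^{-1}\sum_x\frac{f_x}{p_x}\mathbf w_x,\qquad
\mathbf h=\mathbf s^{\rm ml}-\mathbf s,\qquad \mathbf k=\mathcal P(\hat{\mathbf X}). \tag{21}
$$

Whenever the linear inversion equations $f_x=p_x+\mathbf w_x\cdot\mathbf z$ have a solution, it is $\hat{\mathbf X}$. From $\sum_x\mathbf w_x=0$ we get $\hat{\mathbf X}=O(\varepsilon)$, and then $\mathbf k=O(\varepsilon)$ by Eq. (8). We claim that

$$
\mathbf h=O(\varepsilon),\qquad \|\mathbf h-\mathbf k\|^2=O(\varepsilon^3). \tag{22}
$$

Let $\hat p_x=p_x+\mathbf w_x\cdot\mathbf h$. Pinsker's inequality, maximality of the likelihood, and $\ln a\le a-1$ give in turn

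$$
\tfrac12\|f-\hat p\|_1^2\le D(f\|\hat p)\le D(f\|p)\le\sum_x\frac{(f_x-p_x)^2}{p_x}=O(\varepsilon^2).
$$

Hence every $\mathbf w_x\cdot\mathbf h$ is $O(\varepsilon)$. The $\mathbf w_x$ span $\mathbb R^3$, so $\mathbf h=O(\varepsilon)$.

This also proves the second claim when $\varepsilon$ exceeds any fixed positive constant, so we may assume that $\varepsilon$ is small. For $\mathbf z=O(\varepsilon)$, expand the log-likelihood ratio and replace $f_x$ by $p_x$ in the quadratic term:

$$
\sum_xf_x\ln\Bigl(1+\frac{\mathbf w_x\cdot\mathbf z}{p_x}\Bigr)
=\tfrac12\|\hat{\mathbf X}\|_F^2-\tfrac12\|\hat{\mathbf X}-\mathbf z\|_F^2+O(\varepsilon^3). \tag{23}
$$

Since $\mathbf e\cdot\mathbf k\le\delta$,

$$
\|\mathbf s+\mathbf k\|^2\le r^2+2r\delta+\|\mathbf k\|^2\le1+\|\mathbf k\|^2 .
$$

So there is a point $\mathbf s+\mathbf k'\in B$ with $\mathbf k'=\mathbf k+O(\varepsilon^2)$. Its likelihood is at most that of $\mathbf s+\mathbf h$, and Eq. (23) gives

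$$
\|\hat{\mathbf X}-\mathbf h\|_F^2\le\|\hat{\mathbf X}-\mathbf k\|_F^2+O(\varepsilon^3).
$$

On the other hand, $\mathbf h$ lies in the half-space $\mathbf e\cdot\mathbf z\le\delta$, whose nearest point to $\hat{\mathbf X}$ is $\mathbf k$. Thus $(\hat{\mathbf X}-\mathbf k)\cdot F(\mathbf h-\mathbf k)\le0$, that is,

$$
\|\hat{\mathbf X}-\mathbf h\|_F^2\ge\|\hat{\mathbf X}-\mathbf k\|_F^2+\|\mathbf h-\mathbf k\|_F^2 .
$$

Comparing the last two inequalities proves Eq. (22).

### B. Convergence of the expected losses

Each $Nf_x$ is binomial, so $\mathbb E\,\varepsilon^4=O(N^{-2})$. By Eq. (22), $\sqrt N\mathbf h$ has bounded fourth moments and $\sqrt N(\mathbf h-\mathbf k)\to0$ in mean square. By Eq. (8), $\sqrt N\mathcal P(\mathbf X)$ also has bounded fourth moments.

Take any sequence of pairs $(N,\mathbf s)$ with $N\to\infty$ and $\mathbf s\in K$. Pass to a subsequence along which $\mathbf s$ converges in $K$ and $\sqrt N\delta$ converges in $[0,\infty]$. The vector $\hat{\mathbf X}$ is the average over the trials of the bounded vectors $F^{-1}\mathbf w_x/p_x$, which have mean zero and covariance $F^{-1}$. Hence $\sqrt N\hat{\mathbf X}$ and $\sqrt N\mathbf X$ have the same Gaussian limit. The maps

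$$
\mathbf z\mapsto\mathbf z-(\mathbf e\cdot\mathbf z-\sqrt N\delta)_+\mathbf u
$$

send these vectors to $\sqrt N\mathbf k$ and $\sqrt N\mathcal P(\mathbf X)$, and converge uniformly on bounded sets to a continuous map. Therefore $\sqrt N\mathbf h$ and $\sqrt N\mathcal P(\mathbf X)$ have the same limiting distribution, and the same limiting first and second moments. Since the original sequence was arbitrary, uniformly on $K$,

$$
\mathbb E\,\mathbf h=\mathbb E\,\mathcal P(\mathbf X)+o(N^{-1/2}),\qquad
\mathbb E\,\mathbf h\mathbf h^T=\mathbb E\,\mathcal P(\mathbf X)\mathcal P(\mathbf X)^T+o(N^{-1}). \tag{24}
$$

The trace of the second relation proves the Hilbert-Schmidt part of Eq. (20), because $NR_N^{\rm HS}$ is bounded away from zero by Eq. (19). For a pure state the infidelity is $-\frac12\mathbf e\cdot\mathbf h$, so the first relation and Eq. (18) prove that case.

For a fixed mixed state, $\Delta^{\rm IF}=q^{\rm IF}(\mathbf h)+O(\|\mathbf h\|^3)$ throughout $B$, with a constant depending on $\mathbf s$. The remainder has mean $O(N^{-3/2})$. By Eqs. (19) and (24), the expected infidelity is $C_{q^{\rm IF}}+o(N^{-1})$. The same holds for $R_N^{\rm IF}$ by Sec. III E, which completes the proof of Eq. (20).

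The uniform statement covers states approaching the sphere with $N/N^*$ fixed, where the boundary terms in Eq. (13) are of leading order. No such uniformity is possible for Eq. (17). At fixed $N$ it diverges as $r\to1$ within $K$, whereas the infidelity never exceeds one.

## V. Conclusions

The expected loss formulas of Sugiyama, Turner, and Murao follow from the fact that a flat boundary cuts off a single Gaussian coordinate. Once the Cramér-Rao value is subtracted, one exact derivative evaluates every quadratic loss, and the generalized inverse in their infidelity formula appears as the covariance of the other two coordinates. A comparison of the likelihood at two points connects this calculation to the actual estimator. It also shows that the corrected Hilbert-Schmidt formula is asymptotically exact throughout the crossover at $N\approx N^*$, provided the outcome probabilities stay bounded away from zero.

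## References

[1] J. Řeháček, B.-G. Englert, and D. Kaszlikowski, Phys. Rev. A **70**, 052321 (2004), arXiv:quant-ph/0405084.

[2] T. Sugiyama, P. S. Turner, and M. Murao, *Effect of nonnegativity on estimation errors in one-qubit state tomography with finite data*, arXiv:1205.2976 (2012).

[3] H. Chernoff, Ann. Math. Stat. **25**, 573 (1954).

[4] S. G. Self and K.-Y. Liang, J. Am. Stat. Assoc. **82**, 605 (1987).

[5] G. M. Tallis, J. R. Stat. Soc. B **27**, 301 (1965).

[6] M. C. Lovell and E. Prescott, J. Am. Stat. Assoc. **65**, 913 (1970).

[7] G. G. Judge and T. A. Yancey, *Improved Methods of Inference in Econometrics* (North-Holland, Amsterdam, 1986).

[8] T. L. Scholten and R. Blume-Kohout, New J. Phys. **20**, 023050 (2018), arXiv:1609.04385.

[9] J. Freyberger and J. Kappenberg, *Minimax Choice of Projection Geometry under Linear Inequality Constraints*, arXiv:2609.32725 (2026).

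[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, Hoboken, 2006), Sec. 11.6.

[11] P. Billingsley, *Probability and Measure*, 3rd ed. (Wiley, New York, 1995), Secs. 25, 27, and 29.
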